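# Robustness Destroys Markov Equilibria in Discounted Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gai and Shi (2026) show that finite-horizon robust linear Markov games have equilibria, even with infinitely many states. We ask whether this survives an infinite discounted horizon. Without robustness, each of three conditions guarantees a stationary equilibrium: zero-sum rewards, a kernel that mixes finitely many fixed measures, or a dominated kernel together with public correlation. With robustness, all three together do not suffice. For every discount factor and every total variation radius $\sigma\in(0,1/3]$, we construct a two-agent, zero-sum, turn-based game with four shared features that has no Markov robust coarse correlated equilibrium, stationary or not. Under the per-agent linear assumption of Gai and Shi, in contrast, a stationary robust Nash equilibrium always exists. Stationary $\varepsilon$-equilibria exist in both models. With a fixed number of shared features, we compute one in time $2^{\widetilde O(1+\sqrt{\sigma/\varepsilon})}$ times a polynomial in the input size. This exponent is optimal up to logarithmic factors under the exponential time hypothesis for PPAD.

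## 1 Introduction

Markov games (MGs) describe agents whose actions drive a common state (Shapley, 1953). The usual goal is a Nash equilibrium (NE) or a coarse correlated equilibrium (CCE) in Markov policies. In a robust MG, each agent distrusts the nominal transition kernel and evaluates a policy under the worst kernel in an uncertainty set (Kardeş et al., 2011; Shi et al., 2024).

For large state spaces, Gai and Shi (2026) combine a linear nominal kernel with total variation (TV) balls whose members need not be linear. Their learning guarantees start from an existence theorem for infinite state spaces, proved by backward induction over a finite horizon.

With an infinite horizon, existence is delicate even without robustness (Levy, 2013; Levy and McLennan, 2015). Linear structure is a classical remedy. If the kernel mixes $d$ fixed measures, a value function affects incentives only through $d$ integrals, and a stationary NE exists (Nowak, 2003; He and Sun, 2017). A robust agent, however, responds to the whole distribution of its continuation value. This leads to our question:

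> *Does linear structure still deliver equilibria of a discounted game once the agents are robust?*

The answer depends on whether the features are *per-agent*, as in Gai and Shi, or *centralized*, meaning that they depend on the joint action. Let $d$ be the feature dimension, $\gamma$ the discount factor and $\sigma$ the TV radius. Our contributions are as follows.

- **Existence.** Per-agent linear games have stationary robust NE (Theorem 1). Centralized linear games can lack even a time-dependent Markov robust CCE (Theorem 2). The example has two agents, two actions, zero-sum rewards, a compact state space and four continuous features, and $\sigma$ may be arbitrarily small.
- **Computation.** Centralized linear games do have stationary $\varepsilon$-robust NE. We give an approximation scheme whose exponent is $\sqrt{\sigma/\varepsilon}$ up to logarithms (Theorem 3), and a matching conditional lower bound at $d=5$ (Theorem 4). For $\sigma=0$, the same scheme is fully polynomial.

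| Agents | Nominal kernel | Exact equilibrium | Time for a stationary $\varepsilon$-equilibrium |
|---|---|---|---|
| Standard | Dominated by one measure | Stationary correlated (Nowak and Raghavan, 1992) | PPAD-hard (Daskalakis et al., 2023) |
| Standard | Mixture of $d$ measures | Stationary NE (Nowak, 2003) | $\mathrm{poly}(1/\varepsilon)$ |
| Robust (**this work**) | Per-agent linear | Stationary NE | $\mathrm{poly}(1/\varepsilon)$ |
| Robust (**this work**) | Centralized linear | **May have no Markov CCE** | $2^{\widetilde\Theta(\sqrt{\sigma/\varepsilon})}$ for $\sigma\ge\varepsilon$ |

*Table 1: Discounted games. Running times fix $d$, $\gamma$ and the numbers of agents and actions, and omit polynomial factors in the input size. The lower bound in the last row is conditional.*

## 2 Related work

**Equilibria on general state spaces.** Shapley's contraction argument solves zero-sum games with finite action sets on any Borel state space. Nowak and Raghavan (1992) obtain stationary correlated equilibria when one measure dominates all transitions. Nowak (2003) obtains stationary NE for finite mixtures, and He and Sun (2017) unify these last two results.

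The known counterexamples lie outside the finite-mixture class. The first example of Levy (2013) has deterministic, undominated transitions. That of Levy and McLennan (2015) is dominated, so it has stationary correlated equilibria. Our nominal game meets the hypotheses of all three positive theorems. Our proof uses the classical fact that no measurable selection of $\{-s,s\}$ is uniformly distributed (see Hart and Kohlberg, 1974). Khan et al. (1999) use a related obstruction to rule out pure equilibria in Bayesian games.

**Robust and linear MGs.** For finite state spaces, stationary equilibria exist with robust or risk-averse agents (Kardeş et al., 2011; Huang et al., 2019). Shi et al. (2024) introduced fictitious uncertainty sets, and Wang (2026) treats sets indexed by joint actions; both consider finite horizons. Centralized features appear in Xie et al. (2020) and Zheng and Lin (2025). Per-agent features come from Cui et al. (2023) and Wang et al. (2023). The latter show, in their Appendix D, that per-agent linearity for all policies permits only finitely many interacting states. Theorem 1(a) builds on that observation.

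**Computing stationary equilibria.** The tabular problem is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023), even with a single controller (Farina et al., 2026). Robust zero-sum games are hard as well (McMahan et al., 2024). These results do not bound both the rank of the kernel and the number of actions, whereas Theorem 4 does.

Our algorithm draws on four known ideas: state aggregation (Whitt, 1980), guessing an aggregate statistic (Kearns and Mansour, 2002), barycentric spanners (Awerbuch and Kleinberg, 2008), and approximating a concave function with $O(\varepsilon^{-1/2})$ pieces (Rote, 1992).

## 3 Problem Formulation

### 3.1 Background: discounted linear Markov games

There are $n$ agents with finite action sets $\mathcal A_i$, a standard Borel state space $\mathcal S$, and a discount factor $\gamma\in(0,1)$. At state $s$, the joint action $\mathbf a$ yields rewards $r_i(s,\mathbf a)\in[-1,1]$ and a nominal next-state distribution $P_{s,\mathbf a}$. All data and policies are Borel. We write $Pv=\int v\,dP$. Averaging over the other agents' mixed actions $\pi_{-i}$ gives $r_i^{\pi_{-i}}(s,a_i)$ and $P^{\pi_{-i}}_{s,a_i}$.

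- The game is **centralized linear** if $P_{s,\mathbf a}=\phi(s,\mathbf a)^\top\mu$ and $r_i(s,\mathbf a)=\phi(s,\mathbf a)^\top\theta_i$. Here $\phi$ takes values in $\mathbb R^d$ and $\mu$ consists of $d$ finite signed measures.
- It is **per-agent linear** if there are features $\phi_i(s,a_i)\in\mathbb R^d$ such that, for every stationary product policy, $P^{\pi_{-i}}_{s,a_i}=\phi_i(s,a_i)^\top\mu_i^{\pi_{-i}}$ and $r_i^{\pi_{-i}}(s,a_i)=\phi_i(s,a_i)^\top\theta_i^{\pi_{-i}}$.

A game is *turn-based* if at each state at most one agent's action matters. A two-agent game is *zero-sum* if $r_1+r_2=0$. Each agent faces its own worst case, so robust values need not sum to zero.

### 3.2 Distributionally robust linear MGs

**The TV backup.** Fix $\sigma\in[0,1)$. For a bounded function $v$, let $q_{P,v}$ be its quantile function under $P$, and put $[v]_\alpha=\min\{v,\alpha\}$. Then

$$
T(P,v):=\inf_{\mathrm{TV}(P',P)\le\sigma}P'v=\sigma\inf v+C(P,v),\qquad
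C(P,v):=\int_0^{1-\sigma}q_{P,v}(t)\,dt=\max_\alpha\{P[v]_\alpha-\sigma\alpha\}.\tag{1}
$$

This is the usual dual form (Iyengar, 2005). Every admissible $P'$ shares with $P$ a submeasure of mass $1-\sigma$, and the infimum is approached by moving the top $\sigma$ of mass to a near-minimizer of $v$. The maximum is attained at $\alpha=q_{P,v}(1-\sigma)$. In particular,

$$
|C(P,v)-C(P',v')|\le\|v-v'\|_\infty+\|v\|_\infty\|P-P'\|_1.\tag{2}
$$

**Robust value functions.** A Markov policy $\xi=\{\xi_h\}_{h\ge1}$ assigns to each step and state a distribution $\xi_h(s)$ over product mixed actions. With fictitious uncertainty sets, agent $i$'s ball is centered at $P^{\pi_{-i}}_{s,a_i}$. Its value and best-response value satisfy

$$
\begin{aligned}
V^{\xi}_{i,h}(s)&=\mathbb E_{\pi\sim\xi_h(s)}\mathbb E_{a_i\sim\pi_i}\big[r_i^{\pi_{-i}}(s,a_i)+\gamma T(P^{\pi_{-i}}_{s,a_i},V^{\xi}_{i,h+1})\big],\\
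V^{\star,\xi}_{i,h}(s)&=\max_{a_i}\mathbb E_{\pi\sim\xi_h(s)}\big[r_i^{\pi_{-i}}(s,a_i)+\gamma T(P^{\pi_{-i}}_{s,a_i},V^{\star,\xi}_{i,h+1})\big].
\end{aligned}\tag{3}
$$

By contraction, each system has a unique uniformly bounded solution. These are the discounted forms of the recursions in the proofs of Gai and Shi. The correlation signal is drawn afresh at every step, and nature does not see future draws.

**Solution concepts.** The policy $\xi$ is an *$\varepsilon$-robust CCE at $s$* if $V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)\le\varepsilon$ for all $i$. It is an *$\varepsilon$-robust CCE* if this holds at every $s$, and an *$\varepsilon$-robust NE* if in addition every $\xi_h(s)$ is a point mass. We omit $\varepsilon$ when it is zero. A policy is *stationary* if it does not depend on $h$.

> **Theorem 1 (Existence).**
> (a) Every per-agent linear game has a stationary robust NE.
> (b) Every centralized linear game has a stationary $\varepsilon$-robust NE for every $\varepsilon>0$.

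The proof is in Appendix A. The next section shows that part (b) fails for $\varepsilon=0$.

## 4 Robust Linear MGs without Markov Equilibria

### 4.1 Construction Design

By (1), nature discards an agent's best outcomes. By varying the probability of the single best state, an action controls how much of the remaining distribution is discarded. Three fixed measures therefore let agents read any partial integral of a quantile function. The following auxiliary game isolates this ability. Throughout, $\{i,j\}=\{1,2\}$.

> **Definition 1 (Quantile game).** Agent $i$ owns a standard Borel probability space $(X_i,\nu_i)$. Each $x\in X=X_1\sqcup X_2$ carries *probes* $t_0,t_1\in[0,1]$, *gifts* $g_0,g_1\in[0,1]$ and a *threshold* $c\in[-2,2]$, all Borel in $x$. For Borel $y:X\to[0,1]$ and $x\in X_i$, define
> $$W^y=(1-y)g_0+yg_1,\qquad L^y_i(t)=\int_0^t q_{\nu_j,W^y},\qquad \Delta^y(x)=L_i^y(t_1(x))-L_i^y(t_0(x))-c(x).$$
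> The *regret* of a sequence $(y_h)_{h\ge1}$ at step $h$ is the nonnegative function $\mathrm{reg}_h=(\Delta^{y_{h+1}})_+-y_h\Delta^{y_{h+1}}$.

Here $y(x)$ is the probability that the owner of $x$ plays action 1 rather than action 0. The other agent receives $W^y(x)$, and $\Delta^y(x)$ is the owner's advantage from action 1. If $E\subseteq X_j$ and no value of $W^y$ on $E$ exceeds a value on $X_j\setminus E$, then

$$
L_i^y(\nu_j(E))=\int_E W^y\,d\nu_j.\tag{4}
$$

**Embedding into a robust linear MG.** Fix $\sigma\in(0,1/3]$ and $\beta\in(0,1/4]$, and put $m=\sigma/5$ and $\kappa=\gamma m$. The state space is $X\sqcup\{\omega_0,\omega_1,\omega_2\}$. For $u_1,u_2\ge0$ with $u_1+u_2\le5$, define the probability measure

$$
P_u=m\nu_1+m\nu_2+(\sigma-mu_1)\delta_{\omega_1}+(\sigma-mu_2)\delta_{\omega_2}+(1-2\sigma-2m+mu_1+mu_2)\delta_{\omega_0}.
$$

At the three states $\omega_0,\omega_1,\omega_2$, the transition is $P_{(1,1)}$ and the rewards are $r_i(\omega_i)=1$, $r_i(\omega_0)=0$, $r_i(\omega_j)=-1$. At $x\in X_i$, only agent $i$'s action $a\in\{0,1\}$ matters. It selects the transition $P_u$ and the rewards by

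$$
\begin{aligned}
u_i&=1-t_a, & u_j&=2+g_a+t_a/2-\beta ac,\\
r_i&=-\tfrac12-\kappa(t_a+g_a), & r_j&=\tfrac12+\kappa t_a+\beta g_a.
\end{aligned}\tag{5}
$$

Thus $u_i\in[0,1]$ and $u_j\in[1,4]$. Every transition is a mixture of $P_{(0,0)}$, $P_{(5,0)}$ and $P_{(0,5)}$. The game is centralized linear with $\phi=(1,u_1,u_2,r_1,r_2)$. If $\beta=\kappa$, it is zero-sum and four features suffice.

> **Lemma 1 (Embedding).** Let $\xi$ be any Markov policy of this game, and let $y_h(x)$ be the probability that the owner of $x$ plays action 1 at step $h$. For every state $s$,
> $$V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)=\kappa\beta\Big(\mathbf 1\{s\in X_i\}\,\mathrm{reg}_1(s)+m\sum_{h\ge2}\gamma^{h-1}\int\mathrm{reg}_h\,d\nu_i\Big).$$

**A game that refines every policy.** In our example, agent 2 measures how far agent 1's gifts are from uniformly distributed. That distance is positive for every policy, mixed or pure. Agent 2's best response then makes agent 1 alternate between its actions on a scale finer than the measured distance.

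> **Lemma 2 (Refinement).** There are a quantile game and a map $y\mapsto k(y)\in\{1,2,\dots\}$ with the following property. If $\mathrm{reg}_h=0$ $\nu_1$-a.e. and $\mathrm{reg}_{h+1}=0$ $\nu_2$-a.e., then $k(y_h)>k(y_{h+2})$.

### 4.2 Theoretical Guarantees

> **Theorem 2 (Nonexistence).** For every $\gamma\in(0,1)$ and $\sigma\in(0,1/3]$, there is a two-agent, two-action, zero-sum, turn-based, centralized linear game with $d=4$ in which no Markov policy is a robust CCE at any state. Its state space consists of two compact boxes and three points. Its features are affine on each box, and its kernel is a mixture of three fixed probability measures.

The proof is in Appendix B. It applies equally to TV balls indexed by joint actions.

**Comparison with the finite-horizon theory.** Theorem 2 does not contradict the existence theorem of Gai and Shi. It shows that backward induction can fail to have a limit, since every two further steps at least halve the scale on which the policy oscillates.

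Gai and Shi also remark that per-agent linearity is weaker than centralized linearity. Theorems 1(a) and 2 show that this fails on infinite state spaces: our game is not per-agent linear in any finite dimension.

**Technical insights.** The classical proofs use Lyapunov's convexity theorem to replace a lottery over value functions by a single function with the same $d$ integrals. For robust agents, that function would have to reproduce a whole distribution, which can be impossible. Mixed actions and public signals do not help. They average the value at a state before nature ranks the states, and rapid alternation across states does not.

## 5 Approximate Equilibria of Robust Linear MGs

We now consider finite centralized linear games given explicitly with rational data. Constants in $O(\cdot)$ may depend on $n$, $|\mathcal A_i|$, $d$ and $\gamma$.

### 5.1 Algorithm Design

**Certificates.** For a stationary product policy $\pi$ and bounded functions $v_i$, put

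$$F_i(s,a_i)=r_i^{\pi_{-i}}(s,a_i)+\gamma C(P^{\pi_{-i}}_{s,a_i},v_i).$$

Call $(\pi,v)$ a *$\delta$-certificate* if, for all $i$ and $s$,

$$
|v_i(s)-\langle\pi_i(s),F_i(s,\cdot)\rangle|\le\delta,\qquad |v_i(s)-\max_{a_i}F_i(s,a_i)|\le\delta.\tag{6}
$$

Appendix A shows that $\pi$ is then a $2\delta/(1-\gamma)$-robust NE. It also shows that we may write $P_{s,\mathbf a}=\sum_{l=1}^d\psi_l(s,\mathbf a)\mu_l$ with probability measures $\mu_l$ and $\psi\in[-2,2]^d$. Finally, it reduces the number of states to $M=\eta^{-O(1)}$ at a cost of $O(\eta)$ in accuracy.

**Sketches.** Let $1/\eta\ge2$ be an integer, $B=\lceil1/(1-\gamma)\rceil$ and $G=\eta\mathbb Z\cap[-B,B]$. Let $\Pi$ be the set of product mixed actions with probabilities in $\eta\mathbb Z$. We summarize a value function by the numbers $\mu_l[v]_\alpha$ for at most

$$
\ell=2+4\sqrt{B\sigma d\log_2(4\sqrt d/\sigma)/\eta}
$$

levels $\alpha$, with $\ell=2$ when $\sigma=0$. The algorithm guesses these numbers, solves each state separately, and looks for local solutions that reproduce the guess.

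> **Algorithm 1 (Quantile-Sketch).** Let $K$ be a sufficiently large constant. Aggregate the game to $M$ states. For every choice of nonempty $\Gamma_i\subseteq G$ with $|\Gamma_i|\le\ell$ and of $z_i\in(\eta^2\mathbb Z\cap[-B,B])^{[d]\times\Gamma_i}$, for $i\in[n]$:
>
> 1. Put $\widehat C_i(\psi)=\max_{\alpha\in\Gamma_i}\{\sum_l\psi_lz_i(l,\alpha)-\sigma\alpha\}$.
> 2. At each state, list the pairs $(\pi(s),v(s))\in\Pi\times G^n$ that satisfy (6) with $\delta=K\eta$ and with $\widehat C_i$ in place of $C(\cdot,v_i)$.
> 3. By dynamic programming over the states, seek one listed pair per state such that
> $$\Big|\sum_s\mathrm{round}\big(\mu_l(s)[v_i(s)]_\alpha\big)-z_i(l,\alpha)\Big|\le2\eta^2\quad\text{for all } i,\ l,\ \alpha\in\Gamma_i,$$
> where rounding is to the nearest multiple of $\eta^2/M$.
> 4. If a selection is found and is a $2K\eta$-certificate, return its policy, extended to the original states.

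### 5.2 Theoretical Guarantees

> **Theorem 3 (Approximation scheme).** Fix $n$, the action sets, $d$ and $\gamma$. For $\sigma\in[0,1)$ and $\varepsilon\in(0,1/2]$, Algorithm 1 with a suitable $\eta=\Theta(\varepsilon)$ returns a stationary $\varepsilon$-robust NE in time
> $$\mathrm{poly}(\text{input size})\cdot(1/\varepsilon)^{O\left(1+\sqrt{\sigma\log(e/\sigma)/\varepsilon}\right)},$$
> where $\sigma\log(e/\sigma)=0$ at $\sigma=0$.

The lower bound uses the following result of Rubinstein (2018); its size bound is recorded in Theorem 4.1 of arXiv:2612.41106. For some constant $\eta_0>0$, an End-of-Line instance of length $L$ reduces in polynomial time to finding an $\eta_0$-approximate NE of a polymatrix game. That game has $\widetilde O(L)$ players, two actions per player, degree at most three, and edge payoffs in $[0,1]$. The exponential time hypothesis (ETH) for PPAD states that End-of-Line requires time $2^{\widetilde\Omega(L)}$ (Babichenko et al., 2016).

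> **Theorem 4 (Lower bound).** Fix a rational $\gamma\in(0,1)$. There is $c_0>0$ such that the following holds for every rational $\sigma\in(0,1/3]$. Finding an $\eta_0$-approximate NE of such a polymatrix game with $N$ players reduces in polynomial time to finding a stationary $\varepsilon$-robust CCE, with $\varepsilon=c_0\sigma/N^2$, of a two-agent, two-action, turn-based, centralized linear game with $d=5$ and $O(N)$ states.
>
> Hence the latter problem is PPAD-hard, and under ETH for PPAD it requires time $2^{\widetilde\Omega(\sqrt{\sigma/\varepsilon})}$.

The proofs are in Appendices C and D.

**Technical insights.** A single measure can carry $N$ separate signals in $N$ disjoint ranges of values. Each signal has mass about $\sigma/N$ and amplitude about $1/N$, so it is visible at accuracy $\sigma/N^2$. The upper bound shows that one cannot do much better, because all the pieces discarded by nature are dominated by one measure of mass $\widetilde O(\sigma d)$ (Lemma 4).

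## 6 Conclusion

With an infinite horizon, robustness removes the finite-dimensional reduction that centralized features provide. Exact Markov equilibria can disappear, and stationary approximate equilibria become as hard to compute as in a game with about $\sqrt{\sigma/\varepsilon}$ players. Per-agent linearity avoids both effects because it confines interaction to finitely many states. Our results concern TV balls and Markov policies. They leave open other divergences and history-dependent equilibria.

## A Proof of Theorem 1

**Step 1: certificates give equilibria.** Let $(\pi,v)$ be a $\delta$-certificate, and put $w_i=v_i+\gamma\sigma(\inf v_i)/(1-\gamma)$. Adding a constant to $v$ adds the same constant to $T(P,v)$. By (1) and (6), each operator in (3) therefore moves $w_i$ by at most $\delta$. Both are $\gamma$-contractions, so both fixed points lie within $\delta/(1-\gamma)$ of $w_i$. Hence $\pi$ is a $2\delta/(1-\gamma)$-robust NE.

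**Step 2: finitely many interacting states suffice.** Call $s$ *interacting for $i$* if, for some $a_i$, the pair $(r_i(s,\mathbf a),P_{s,\mathbf a})$ depends on $\mathbf a_{-i}$. Suppose that the set $I$ of states interacting for some agent is finite.

Given mixed actions $p\in(\prod_i\Delta(\mathcal A_i))^I$, let $v_i^p$ be the fixed point of

$$v\mapsto\max_{a_i}\big\{r_i^{p_{-i}}(\cdot,a_i)+\gamma C(P^{p_{-i}}_{\cdot,a_i},v)\big\}.$$

This is well defined because the other agents' actions are irrelevant outside $I$. By (2), $\|v_i^p\|_\infty\le1/(1-\gamma)$ and $v_i^p$ is Lipschitz in $p$.

Map $p$ to the set of profiles on $I$ supported on maximizing actions. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Extend it outside $I$ by letting each agent play its first maximizing action. The result is a Borel $0$-certificate.

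**Step 3: part (a).** We use the counting argument of Wang et al. (2023). Suppose $s$ is interacting for $i$. Two deterministic policies that differ only at $s$ then give agent $i$ different rewards, or different probabilities of some Borel set. The difference is a nonzero function supported on $\{s\}\times\mathcal A_i$ that lies in the span of the $d$ coordinates of $\phi_i$.

Such functions for distinct states are linearly independent, so $|I|\le nd$. Steps 1 and 2 prove (a).

For finite games this also gives the running time in Table 1. Rounding the fixed point of Step 2 to an $\eta$-grid yields an $O(\eta)$-certificate. It thus suffices to try all $\eta^{-O(1)}$ grid points $p$, compute $v^p$ by value iteration, and test (6).

**Step 4: aggregation and part (b).** The measures $P_{s,\mathbf a}$ form a bounded set in a space of dimension at most $d$. Decrease $d$ so that they span this space; linearity of the rewards is not needed. Choose $d$ of them, $\mu_1,\dots,\mu_d$, whose absolute determinant is at least half the supremum. Cramer's rule gives $P_{s,\mathbf a}=\psi(s,\mathbf a)^\top\mu$ with $\psi\in[-2,2]^d$. For a finite game and fixed $d$, exhaustive search finds them in polynomial time.

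Partition $\mathcal S$ by rounding all the numbers $\psi_l(s,\mathbf a)$ and $r_i(s,\mathbf a)$ down to multiples of $\eta$. There are $M=\eta^{-O(1)}$ nonempty cells. Define a game on the cells using the rewards and the pushed-forward transitions of one representative per cell.

The quantity $C(P,v)$ depends only on the law of $v$ under $P$. By (2), a $\delta$-certificate of the game on cells therefore extends, constant on cells, to a $(\delta+O(\eta))$-certificate of the original game whenever $\|v_i\|_\infty\le B$. The game on cells is finite, so Step 2 gives it a $0$-certificate. Step 1 proves (b). ∎

## B Proof of Theorem 2

### B.1 Proof pipeline

**Step 1: compact state space.** Take the quantile game of Lemma 2. Replace each $X_i$ by a copy of $[0,1]^4\times[-2,2]$, whose coordinates serve as $(t_0,t_1,g_0,g_1,c)$. Replace $\nu_i$ by its image under the original data map. Any Borel policy on the boxes pulls back to the original game with the same functions $L_i$ and the same regrets, so Lemma 2 still holds.

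Embed this game with $\beta=\kappa$. By (5), it has all the stated structural properties.

**Step 2: infinite descent.** Suppose that $\xi$ is a robust CCE at some state. Regrets are nonnegative, so Lemma 1 gives $\mathrm{reg}_h=0$ $\nu_i$-a.e. for both agents and all $h\ge2$. Lemma 2 then gives

$$k(y_2)>k(y_4)>k(y_6)>\cdots,$$

which is impossible for positive integers. ∎

### B.2 Proof of auxiliary results

#### B.2.1 Proof of Lemma 1

**Step 1: one backup.** Fix agent $i$ and a Borel $y$. Consider any Borel function $v$ with

$$
v(\omega_i)=1,\qquad v=\tfrac12+\beta W^y\text{ on }X_j,\qquad v(\omega_0)=0,\qquad -1\le v\le0\text{ on }X_i,\qquad v(\omega_j)=-1.\tag{7}
$$

These five groups are listed in decreasing order of value. The top $\sigma$ of the mass of $P_u$ consists of all of $\omega_i$, the top $m\min\{u_i,1\}$ of the mass on $X_j$, and mass $m(u_i-1)_+$ from $\omega_0$. The last amount is available because $P_u(\omega_0)\ge mu_i$. Writing $t=(1-u_i)_+$, equation (1) gives

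$$
T(P_u,v)=e(v)+m\big(u_j-1+t/2+\beta L_i^y(t)\big),\qquad e(v):=m\,\nu_iv+m-2\sigma.\tag{8}
$$

We evaluate $r_i+\gamma T(P_u,v)-\gamma e(v)$ at each kind of state.

- At $\omega_0,\omega_1,\omega_2$ we have $u=(1,1)$, so it equals $r_i$.
- At $x\in X_i$ under action $a$, substituting (5) gives
$$-\tfrac12-\kappa(t_a+g_a)+\kappa\big(1+g_a+t_a-\beta ac+\beta L_i^y(t_a)\big)=\kappa-\tfrac12+\kappa\beta\big(L_i^y(t_a)-ac\big).$$
- At $x\in X_j$ under agent $j$'s action $a$, we have $u_i\ge1$ and $u_j=1-t_a$. It equals $\tfrac12+\kappa t_a+\beta g_a-\kappa t_a=\tfrac12+\beta g_a$.

The measure $P_u$ is affine in $u$, and (8) is affine on $\{u_i\ge1\}$. In the third case, mixing by agent $j$ therefore averages the two values, whether it occurs before or after nature's choice. So only the probabilities $y_h$ matter, and balls indexed by joint actions give the same values.

**Step 2: solving the recursions.** Define $v_h$ by (7) with $y=y_h$, and on $X_i$ by

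$$
v_h=\kappa-\tfrac12+\kappa\beta\big(L_i^{y_{h+1}}(t_0)+y_h\Delta^{y_{h+1}}\big).
$$

Define $v_h^\star$ in the same way, with $(\Delta^{y_{h+1}})_+$ in place of $y_h\Delta^{y_{h+1}}$. In both cases the bracket lies in $[-2,3]$. Since $\kappa\le1/15$ and $\beta\le1/4$, both functions satisfy (7).

By Step 1, the first operator in (3) maps $v_{h+1}$ to $v_h+\gamma e(v_{h+1})$, and the second maps $v^\star_{h+1}$ to $v^\star_h+\gamma e(v^\star_{h+1})$. Uniqueness of bounded solutions gives

$$
V^\xi_{i,h}=v_h+\sum_{h'>h}\gamma^{h'-h}e(v_{h'}),\qquad V^{\star,\xi}_{i,h}=v^\star_h+\sum_{h'>h}\gamma^{h'-h}e(v^\star_{h'}).
$$

Finally, $v_h^\star-v_h$ equals $\kappa\beta\,\mathrm{reg}_h$ on $X_i$ and vanishes elsewhere. Subtracting proves the lemma. ∎

#### B.2.2 Proof of Lemma 2

**Step 1: an unattainable target.** Let $X_1=[0,1)$ with Lebesgue measure, and set $g_0(s)=(1-s)/2$ and $g_1(s)=(1+s)/2$. With $\chi=2y-1$, we have $W^y(s)=(1+s\chi(s))/2$. Define

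$$
\theta(y)=\max_{t\in[0,1]}|L_2^y(t)-t^2/2|.
$$

We claim that $\theta(y)>0$ for every $y$. Otherwise $W^y$ is uniform on $[0,1]$, so $Z=s\chi(s)$ is uniform on $[-1,1]$. Then $\int_0^1s|\chi(s)|\,ds=1/2$, which forces $|\chi|=1$ a.e.

Put $E=\{s\in X_1:\chi(s)=1\}$. Up to null sets, both $\{Z>0\}$ and $\{Z\in E\}$ equal $E$. Uniformity of $Z$ gives both $\nu_1(E)=1/2$ and $\nu_1(E)=\nu_1(E)/2$, a contradiction. We may therefore define

$$k(y)=\min\{k\ge1:2^{-k}<\theta(y)\}.$$

**Step 2: agent 2 measures the error.** The space $X_2$ is a disjoint union of bands $X_b$, indexed by $b=(k,l)$ with $k\ge1$ and $0\le l<2^k$. Each band is a copy of $\{\pm1\}\times[0,1]^2$ with a uniform measure of mass $w_b=4^{-k}$. These masses sum to one.

At the point $(\iota,t,\zeta)$ of band $(k,l)$, take $(t_0,t_1)=(0,t)$ if $\iota=1$, and $(t_0,t_1)=(t,0)$ if $\iota=-1$. Set $c=\iota t^2/2+2^{-k}+\zeta$. The advantage is

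$$\Delta^y=\iota\big(L_2^y(t)-t^2/2\big)-2^{-k}-\zeta,$$

which vanishes only on a null set. If $\mathrm{reg}_{h+1}=0$ $\nu_2$-a.e., the average of $y_{h+1}$ over band $(k,l)$ is therefore

$$
z_k=\frac12\int_0^1\big(|L_2^{y_{h+2}}(t)-t^2/2|-2^{-k}\big)_+\,dt.\tag{9}
$$

This does not depend on $l$. By continuity of $L_2^{y_{h+2}}$, we have $z_k>0$ exactly when $k\ge k_0:=k(y_{h+2})$.

**Step 3: agent 1 faces a Rademacher series.** Give band $b=(k,l)$ the location $\mathrm{loc}(b)=l2^{-k}$. Order the bands by location, breaking ties by $k$, and let $\tau_b$ be the total mass of the bands preceding $b$. Put $e_b=1$ if $l=0$, and $e_b=2(-1)^l$ otherwise. On $X_b$, define the gifts

$$g_a=\tau_b+w_b/2+a\,w_be_b/4\ \in[\tau_b,\tau_b+w_b].$$

If $b$ precedes $b'$, then $\tau_b+w_b\le\tau_{b'}$. Hence (4) applies to $E_s=\bigcup_{\mathrm{loc}(b)\le s}X_b$ under every policy.

Complete the data at $s\in X_1$ by setting

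$$t_0=0,\qquad t_1=\nu_2(E_s),\qquad c=\sum_{\mathrm{loc}(b)\le s}w_b(\tau_b+w_b/2)\in[0,1].$$

For each $k$, the sum of $e_{(k,l)}$ over $l\le2^ks$ is the Rademacher function $\rho_k(s)=(-1)^{\lfloor2^ks\rfloor}$. Equations (4) and (9) give

$$
\Delta^{y_{h+1}}(s)=\frac14\sum_{k\ge k_0}16^{-k}z_k\,\rho_k(s).\tag{10}
$$

**Step 4: agent 1's response is pure and balanced.** The coefficients in (10) are positive and tend to zero. Choose an infinite subsequence in which each coefficient is at most one third of the previous one. The $\rho_k$ are independent uniform signs. Given the signs outside the subsequence, (10) is an injective function of the signs inside it, so it vanishes with probability zero.

If $\mathrm{reg}_h=0$ $\nu_1$-a.e., it follows that $2y_h-1$ equals the sign of (10) almost everywhere.

Let $J$ be a dyadic interval of length $2^{-(k_0-1)}$. Reflection about its midpoint negates every $\rho_k$ with $k\ge k_0$, except at dyadic points. So $y_h=1$ on exactly half of $J$, and $y_h=0$ on the other half.

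Consequently, under $\nu_1$, the law of $W^{y_h}$ gives mass $2^{-k_0}$ to every dyadic interval of length $2^{-k_0}$. Its quantile function is thus within $2^{-k_0}$ of the identity. Hence $\theta(y_h)\le2^{-k_0}$, which means $k(y_h)>k_0$. ∎

## C Proof of Theorem 3

### C.1 Preliminaries

We work in the aggregated game. Let $\mathcal P$ be the finite set of all $P^{\pi_{-i}}_{s,a_i}$ with $\pi\in\Pi$. Each member has the form $\psi^\top\mu$ with $\psi\in[-2,2]^d$.

> **Lemma 3 (Sketch).** For every $v^*:\mathcal S\to G$, there is $\Gamma\subseteq G$ with $|\Gamma|\le\ell$ such that the following hold for all $P\in\mathcal P$.
>
> (i) $0\le C(P,v^*)-\max_{\alpha\in\Gamma}\{P[v^*]_\alpha-\sigma\alpha\}\le2\eta$.
>
> (ii) If $v:\mathcal S\to G$ satisfies $|P[v]_\alpha-P[v^*]_\alpha|\le\delta$ for all $\alpha\in\Gamma$, then $|C(P,v)-C(P,v^*)|\le2\eta+\delta+4B\delta/\eta$.

### C.2 Proof pipeline

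**Step 1: a good guess exists.** Appendix A gives a $0$-certificate with values in $[-B,B]$. Round it to $(\pi^*,v^*)$ with values in $\Pi\times G^n$. By (2), this is an $O(\eta)$-certificate.

Take $\Gamma_i$ from Lemma 3 applied to $v_i^*$, and take $z_i(l,\alpha)$ within $\eta^2$ of $\mu_l[v_i^*]_\alpha$. By part (i), $\widehat C_i$ is within $2\eta+2d\eta^2$ of $C(\cdot,v_i^*)$ on $\mathcal P$. For large enough $K$, the pair $(\pi^*(s),v^*(s))$ is therefore listed at every state. This selection satisfies line 3, because the total rounding error is at most $\eta^2$.

**Step 2: every selection for this guess is accepted.** Any $(\pi,v)$ found in line 3 satisfies $|\mu_l[v_i]_\alpha-\mu_l[v_i^*]_\alpha|\le4\eta^2$ on $\Gamma_i$. Part (ii), with $\delta=8d\eta^2$, gives $|C(P,v_i)-C(P,v_i^*)|=O(\eta)$ on $\mathcal P$, with a constant independent of $K$.

For large $K$, it follows that $\widehat C_i$ is within $K\eta$ of $C(\cdot,v_i)$. Thus $(\pi,v)$ is a $2K\eta$-certificate, and the algorithm returns. By Appendix A, any returned policy is an $O(\eta)$-robust NE of the original game.

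**Step 3: running time.** There are $\eta^{-O(\ell)}$ guesses, and each list has $\eta^{-O(1)}$ entries. The dynamic program stores the reachable vectors of partial sums. These have at most $nd\ell$ coordinates, each a multiple of $\eta^2/M$ in $[-B-1,B+1]$, so there are $\eta^{-O(\ell)}$ of them. Taking $\eta=\Theta(\varepsilon)$ proves the theorem. ∎

### C.3 Proof of auxiliary results

If $\sigma=0$, Lemma 3 holds with $\Gamma=\{B\}$, so assume $\sigma>0$. Order the states so that $v^*$ is nondecreasing. Let $R_P\le P$ be the top $\sigma$ of the mass of $P$ in this order, and let $s_P$ be the lowest state that $R_P$ charges.

> **Lemma 4 (Domination).** There is a measure $\lambda$ with $\lambda(\mathcal S)\le\sigma d\log_2(4\sqrt d/\sigma)$ and $R_P\le2\lambda$ for all $P\in\mathcal P$.

#### C.3.1 Proof of Lemma 4

Process $\mathcal P$ in increasing order of $s_P$, breaking ties by decreasing $R_P(s_P)$. Maintain a basis, initially $\sigma\mu_1,\dots,\sigma\mu_d$, identifying each measure with a fixed coefficient vector. If $P$ has a coefficient of absolute value above 2 in the current basis, swap $P$ in for that basis element.

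Each swap more than doubles the absolute determinant, which starts at $\sigma^d$ and never exceeds $(2\sqrt d)^d$. So there are at most $d\log_2(2\sqrt d/\sigma)$ swaps. The measure

$$\lambda=\sigma\sum_l\mu_l+\sum_{P\text{ swapped in}}R_P$$

therefore satisfies the mass bound. It dominates $R_P$ whenever $P$ was swapped in.

Any other $P$ is at most twice the sum of the basis measures at the time it is processed. Each of these is either some $\sigma\mu_l$ or an earlier $P'$, which has $s_{P'}\le s_P$. For $s>s_P$ we have $P'(s)=R_{P'}(s)$, so $R_P(s)\le2\lambda(s)$.

The same argument applies at $s=s_P$ unless some such $P'$ has $s_{P'}=s_P$. In that case the tie-breaking rule gives $R_P(s_P)\le R_{P'}(s_P)\le\lambda(s_P)$. ∎

#### C.3.2 Proof of Lemma 3

**Step 1: the levels.** Split $G$ from left to right into blocks $[a,b]$, each as long as possible subject to

$$(b-a)\,\lambda(a\le v^*\le b)\le\eta.$$

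Let $\Gamma$ be the set of block endpoints, and let $J$ be the number of blocks. Every block except the last satisfies $(b+\eta-a)\,\lambda(a\le v^*\le b+\eta)>\eta$. Summing square roots and applying the Cauchy–Schwarz inequality gives $(J-1)\sqrt\eta\le\sqrt{2B\cdot2\lambda(\mathcal S)}$. By Lemma 4, $|\Gamma|\le2J\le\ell$.

**Step 2: part (i).** The function $f(\alpha)=P[v^*]_\alpha-\sigma\alpha$ is concave and piecewise linear, with breakpoints in $G$. It is maximized at $v^*(s_P)$. Let $[a,b]$ be the block containing this point.

The left slope of $f$ at $a$ is nonnegative. Its right slope at $b$ is $-\varrho$, where

$$\varrho=\sigma-P(v^*>b)=R_P(a\le v^*\le b).$$

Lemma 4 gives $(b-a)\varrho\le2\eta$. By concavity, $f(b)\ge\max f-2\eta$.

**Step 3: part (ii).** Define $\widetilde f$ from $v$ in the same way. Then $\max\widetilde f\ge f(b)-\delta\ge\max f-2\eta-\delta$.

For the reverse bound, note that $a-\eta$ and $b+\eta$ belong to $\Gamma$ whenever they belong to $G$. Outside $[-B,B]$, the two functions have equal slopes. Hence their left slopes at $a$ differ by at most $2\delta/\eta$, and so do their right slopes at $b$. Concavity now gives

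$$
\widetilde f(\alpha)\le
\begin{cases}
\widetilde f(a)+4B\delta/\eta,&\alpha\in[-B,a],\\
\widetilde f(b)+(b-a)\varrho+4B\delta/\eta,&\alpha\in[a,B].
\end{cases}
$$

Both bounds are at most $\max f+\delta+2\eta+4B\delta/\eta$. ∎

## D Proof of Theorem 4

In the polymatrix game, let $y_p$ be the probability that player $p\in[N]$ plays action 1. Its advantage from that action has the form

$$D_p(y)=b_p+\sum_{l=1}^3w_{p,l}\,y_{o(p,l)},\qquad |b_p|\le3,\quad|w_{p,l}|\le2.$$

Here $o(p,l)$ is its $l$-th neighbor, and missing neighbors are padded with zero weights. Put $K=\lceil36/\eta_0\rceil$.

**Step 1: the quantile game.** Let $X_1=[N]$ and $X_2=[N]\times[3]\times[K]$, with uniform measures. Writing $o=o(p,l)$, assign the following data.

| State | Gift $g_a$ | Probes $(t_0,t_1)$ | Threshold $c$ |
|---|---|---|---|
| $p\in X_1$ | $(p-1+a)/N$ | $((p-1)/N,\ p/N)$ | $(p-\tfrac12-b_p/12)/N^2$ |
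| $(p,l,k)\in X_2$ | $(p-\tfrac12+aw_{p,l}/4)/N$ | $((o-1)/N,\ o/N)$ | $(o-1+k/K)/N^2$ |

In each space, the states with index $p$ have total mass $1/N$ and gifts in $[(p-1)/N,p/N]$. Let $z_{p,l}$ be the average of $y(p,l,k)$ over $k$. By (4),

$$
\Delta^y(p,l,k)=\frac{y_{o(p,l)}-k/K}{N^2},\qquad \Delta^y(p)=\frac{b_p+\sum_lw_{p,l}z_{p,l}}{12N^2}.
$$

Embed this game with $\beta=1/4$, and set

$$\varepsilon=\frac{\kappa\beta}{K^2N^2}=\frac{\gamma\sigma}{20K^2N^2}.$$

By Lemma 1, a stationary $\varepsilon$-robust CCE has regret at most $1/(KN)^2$ at every state of $X$.

**Step 2: agent 2 copies its inputs.** If $|y_o-k/K|\ge1/K$, the state $(p,l,k)$ plays its worse action with probability at most $1/K$. At most two values of $k$ fail this condition. The fraction of $k\in[K]$ with $k/K<y_o$ is within $1/K$ of $y_o$. Hence $|z_{p,l}-y_o|\le4/K$, and

$$|12N^2\Delta^y(p)-D_p(y)|\le24/K.$$

**Step 3: agent 1 plays an approximate NE.** The map $D\mapsto D_+-y_pD$ is 1-Lipschitz. Player $p$'s regret in the polymatrix game is therefore at most $12/K^2+24/K\le\eta_0$. This proves the reduction, with $c_0=\gamma/(20K^2)$.

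For an End-of-Line instance of length $L$, we have $\sqrt{\sigma/\varepsilon}=\Theta(N)=\widetilde O(L)$. Both hardness statements follow. ∎
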